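# THE SHARP COST OF STATIONARY POLICIES FOR REACHABILITY SURROGATES OF BÜCHI OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent surrogate for Büchi objectives scores a policy by how often acceptance occurs within the next $L$ steps, and optimizes this score over stationary policies. We determine what this restriction costs. As the discount tends to one, the worst-case ratio between the best policy and the best randomized stationary policy is $(1+o(1))\sqrt{\pi L/8}$. The same quantity is the approximation threshold for finding the best stationary policy: linear programming attains it, and improving its leading constant is NP-hard. The constant comes from an extremal property of simple random walk. Replacing any stationary process by the Markov chain with the same pair distribution reduces its $L$-step hitting probabilities by, asymptotically, at most the factor lost when straight motion is replaced by that walk. One randomly updated bit of memory reduces the ratio to below $2.51$ for every $L$.

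## 1 INTRODUCTION

Reinforcement learning for Linear Temporal Logic (LTL) usually works in a product Markov decision process (MDP) whose accepting set must be visited infinitely often. Finite data cannot confirm this event, so learners optimize surrogates. The RACE framework (Anonymous, 2026) uses the probability of acceptance within $L$ steps, averaged along the trajectory. Its analysis fixes a class of stationary Markov policies.

In finite MDPs, stationary policies are optimal for Büchi satisfaction and for ordinary discounted rewards. The window objective behaves differently, because the worth of an accepting visit depends on the time since the previous one. The product state does not record that time. How much of the objective can a stationary policy retain, and how well can such a policy be computed? Maximizing the frequency of acceptance guarantees only a fraction $1/(L+1)$.

In this paper, we answer both questions with the sharp leading constant. Stationary policies lose a factor asymptotic to $\sqrt{\pi L/8}$ in the worst case. A stationary policy within this factor can be found in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no efficient algorithm has a better constant, even when it competes only against stationary policies.

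The upper bound follows from an inequality for arbitrary stationary processes, proved by a Gaussian interpolation. The lower bound uses a path whose delays are chosen through a Chebyshev expansion. The hardness proof equips that path with a register that a stationary policy can use as memory when a given formula is satisfiable, and that is useless otherwise.

## 2 Related Work

Window objectives in MDPs are studied by Bordais et al. (2019) and Brihaye et al. (2019), with strategies that may use memory. Klaška et al. (2024) show by example that memory improves local frequency objectives, and prove that exact optimization of those objectives is NP-hard. Li et al. (2021) and Zhang et al. (2022) compare stationary and time-dependent policies within a finite episode. Lusena et al. (2001) prove inapproximability of memoryless policies under general partial observation. We know of no earlier sharp ratio or approximation threshold for a sliding-window objective.

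The exponent $1/2$ is suggested by lifted Markov chains, where a hidden direction can accelerate mixing roughly quadratically (Diaconis et al., 2000; Chen et al., 1999). Our path example uses the same mechanism. Our non-asymptotic estimate is close in spirit to the Dirichlet principle for non-reversible chains (Gaudillière & Landim, 2014). Gurel-Gurevich & Nachmias (2013) show that return-time tails on infinite graphs are at least of order $t^{-1/2}$, and ask whether the half-line is extremal. Theorem 1 is a related extremal statement for truncated mean return times and needs no reversibility. It does not settle their question.

Several tools are borrowed. Interpolation along a heat flow follows the method of Bakry & Ledoux (1996) and Mossel & Neeman (2015), here applied to a function of Owen (1956). The Chebyshev expansion is due to Carne (1985). The reduction combines dummy questions (Feige & Kilian, 1994), parallel repetition (Raz, 1998), and leftover hashing (Impagliazzo et al., 1989). Converting a relaxation gap into a hardness gap is the theme of Raghavendra (2008), although we do not need the Unique Games Conjecture.

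## 3 Background and Problem Setup

### 3.1 The Window Objective

Consider an MDP with states $S$, kernel $P$, initial distribution $\mu_0$, and accepting set $F\subseteq S$. It is finite unless stated otherwise. We write $\sigma$ for a history-dependent randomized policy and $\rho$ for a randomized stationary policy, reserving $\pi$ for the number. Fix an integer $L\ge1$ and put $W=L+1$. Define

$$J_L^\gamma(\sigma)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_\sigma\big(x_{t+k}\in F\text{ for some }0\le k\le L\big),\qquad J_L(\sigma)=\limsup_{\gamma\uparrow1}J_L^\gamma(\sigma).$$

For stationary policies, $J_L^\gamma$ is the objective $J_L^{\infty,\gamma}$ of Anonymous (2026). Let $q_L^\rho(x)$ be the probability that $\rho$ visits $F$ at one of the times $0,\dots,L$ from $x$. Write $J_L^*=\sup_\sigma J_L(\sigma)$.

**Definition 1** (Cost of stationarity). *$\kappa_L$ is the least constant such that $J_L^*\le\kappa_L\sup_\rho J_L(\rho)$ in every finite MDP.*

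### 3.2 Markovization

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary process on a standard Borel space, and let $F$ be measurable. Put

$$H_X(L)=\Pr(X_t\in F\text{ for some }0\le t\le L).$$

**Definition 2** (Markovization). *The Markovization of $X$ is the stationary Markov chain $Y$ for which $(Y_0,Y_1)$ has the law of $(X_0,X_1)$. Let $\overline\kappa_L$ be the least constant such that $H_X(L)\le\overline\kappa_LH_Y(L)$ for all $X$ and $F$.*

## 4 The Cost of Stationarity

### 4.1 Hitting Probabilities under Markovization

**Running example.** A particle starts at a uniform point of a long cycle, picks a direction by a fair coin, and keeps it forever. Its Markovization is simple random walk. The particle visits $L+1$ points in $L$ steps, while the walk visits about $\sqrt{8L/\pi}$ on average. For a one-point target, the ratio of hitting probabilities is therefore asymptotic to $\sqrt{\pi L/8}$. No process is asymptotically worse.

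**Theorem 1** (Simple random walk is asymptotically extremal). *Let $Y$ be the Markovization of a stationary process $X$.*

1. *For all integers $L,N\ge1$,*
$$H_X(L)\le\Big(1+\frac{L+1}{\sqrt{2N+1}}\Big)H_Y(N).$$
2. *As $L\to\infty$, $\ \overline\kappa_L\le(1+o(1))\sqrt{\pi L/8}$.*

The chain $Y$ does not depend on $F$. On a countable space, summing over singletons gives the same comparison for the expected number of distinct states visited.

### 4.2 Stationary Policies

Define

$$\underline\kappa_L=\frac{W}{4+\sqrt{8W/\pi}}.$$

**Theorem 2** (Sharp cost of stationarity). *For every $L$, $\ \underline\kappa_L\le\kappa_L\le\overline\kappa_L$. Hence*

$$\kappa_L=(1+o(1))\sqrt{\pi L/8}.$$

*A stationary policy with $J_L(\rho)\ge J_L^*/\overline\kappa_L$ can be computed in time polynomial in $L$ and the size of the MDP.*

The algorithm adds the time since acceptance to the state, solves the resulting average-reward problem, and averages that time out of the optimal policy.

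**Discounting and continuous spaces.** The upper bound extends with an additive error. This error vanishes in the regime $(1-\gamma)L\to0$ of Theorem 3 of Anonymous (2026).

**Proposition 1** (Discounted bound). *In an MDP with standard Borel states and actions, for every policy $\sigma$ and $\gamma\in(0,1)$ there is a stationary $\rho$ with*

$$J_L^\gamma(\rho)\ge J_L^\gamma(\sigma)/\overline\kappa_L-2L(1-\gamma).$$

Appendix A proves Theorems 1–2 and Proposition 1.

### 4.3 The Approximation Threshold

Theorem 2 compares a stationary policy with the best of all policies. Competing only against stationary policies might seem easier, but it does not improve the constant.

**Theorem 3** (Matching hardness). *Fix $L$ and $1\le\kappa<\underline\kappa_L$. There are constants $p_1>\kappa p_0>0$ and $\gamma_0<1$ for which it is NP-hard to distinguish the following cases:*

1. *Some deterministic stationary policy has $J_L^\gamma\ge p_1$ for all $\gamma\in[\gamma_0,1)$.*
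2. *Every randomized stationary policy has $J_L^\gamma\le p_0$ for all $\gamma\in[\gamma_0,1)$.*

Appendix C gives the proof. Letting $\gamma\uparrow1$ yields the same gap for $J_L$. Thus, for each $\varepsilon>0$ and every sufficiently large fixed $L$, the best stationary policy can be approximated in polynomial time within $(1+\varepsilon)\sqrt{\pi L/8}$. Approximating it within $(1-\varepsilon)\sqrt{\pi L/8}$ is NP-hard.

### 4.4 One Bit of Memory

Add a bit $e_t$ to the state. It is set to $1$ at every accepting state and is $0$ before the first one. At any other step, a $1$ turns into $0$ with probability $1/W$, and a $0$ is unchanged. Use $e_t$ as the reward.

**Proposition 2** (One bit gives a constant factor). *Every average-optimal stationary policy of this augmented MDP has $J_L\ge(1-1/e)^2J_L^*$.*

Doubling the state space therefore removes the dependence of the loss on $L$. Appendix D gives the proof.

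## 5 Extremal Instances

**Construction.** Let $N$ be the even member of $\{L,L+1\}$. Let $S_N$ be a sum of $N$ independent fair signs, and put

$$M=|S_N|/2,\qquad w_j=\Pr(M\ge j-1).$$

For an integer $d\ge1$, the MDP $\mathcal M_{L,d}$ has positions $0,\dots,n$, where $n=\lceil W/2\rceil$. Position $0$ is initial and is the only accepting state. An action selects a neighboring position. A move across edge $j=\{j-1,j\}$ is diverted with probability $w_j/(dW)$ to a holding state attached to its destination. At each step, a holding state releases the agent to that destination with probability $1/(2d^2W)$.

**Results.** The *sweep* travels from $0$ to $n$ and back, remembering its direction. A stationary policy cannot remember a direction and induces a birth–death chain on the positions. The weights $w_j$ charge every such chain enough delay to offset the windows it covers.

**Proposition 3** (Gap instance). *In $\mathcal M_{L,d}$, the sweep has*

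$$J_L\ge\frac1{1+1/W+d/\underline\kappa_L}.$$

*For every stationary $\rho$ and every invariant distribution $\mu$ of $\rho$,*

$$\sum_x\mu(x)q_L^\rho(x)\le\frac1d+\frac1{2d^2}.$$

*In particular, $J_L(\rho)$ obeys the same upper bound.*

Appendix B gives the proof. The ratio of the two bounds tends to $\underline\kappa_L$ as $d\to\infty$. With $d=\lceil L^{1/4}\rceil$, the sweep scores $1-o(1)$ while every stationary policy scores $o(1)$.

**Effect on satisfaction.** In the latter instance, add an initial choice between entering the path and a gamble. The gamble accepts forever with probability $2/d$ and otherwise rejects forever. Every stationary maximizer of $J_L$ takes the gamble, so its Büchi satisfaction probability tends to $0$. Since $J_L$ never exceeds the satisfaction probability, that of an unrestricted maximizer tends to $1$. This is consistent with Theorem 3 of Anonymous (2026), whose waiting-time assumption does not hold uniformly over this family.

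## 6 Conclusion

For the window surrogate of Büchi acceptance, both the cost of stationarity and the approximation threshold for stationary policies are asymptotic to $\sqrt{\pi L/8}$. A single bit that loosely tracks recent acceptance gives a constant factor.

**Limitations and future work.** First, we determine $\kappa_L$ asymptotically, and its exact value for each $L$ remains open. Second, we do not claim that the constant in Proposition 2 is optimal. Third, Proposition 1 is uninformative when the window is comparable to the discount horizon. Finally, the results concern worst-case optimization in a known model. They do not analyze RACE's training dynamics or its staged rewards.

## A PROOFS OF THE COMPARISON THEOREMS

### A.1 Excursions

Let $G=\inf\{t\ge1:X_t\in F\}$. By Poincaré recurrence, $G$ is almost surely finite on $\{X_0\in F\}$. Decomposing by the last visit to $F$ in $\{0,\dots,L\}$ and shifting gives

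$$H_X(L)=\sum_{i=0}^L\Pr(X_0\in F,\ G>i)=\mathbb E\big[\min(G,W);\,X_0\in F\big].\tag{1}$$

The summands are nonincreasing, so $H_X$ is concave. The same holds for $H_Y$. For measurable $g\ge0$,

$$\mathbb E\,g(X_0,X_1)\ge\mathbb E\Big[\sum_{i<G}g(X_i,X_{i+1});\,X_0\in F\Big].\tag{2}$$

Indeed, shifting the $i$th term by $-i$ gives the expectation of $g(X_0,X_1)$ on the event that the last visit up to time $0$ is at $-i$. These events are disjoint.

In A.2–A.3, $P$ is the kernel of $Y$ and $\tau=\inf\{t\ge0:Y_t\in F\}$. The link between the two processes is that $\mathbb E[f(X_1)\mid X_0]=Pf(X_0)$ for bounded $f$.

### A.2 Proof of Theorem 1(i)

Put $\lambda=N/(N+1)$ and $f(x)=\mathbb E_x\lambda^\tau$. Let $R$ be an independent time with $\Pr(R\ge t)=\lambda^t$, so that $\mathbb ER=N$. By concavity,

$$\mathbb Ef(X_0)=\mathbb EH_Y(R)\le H_Y(N).$$

We have $f=1$ on $F$ and $f=N(Pf-f)$ elsewhere. Hence $f(1-f)=N(1-f)(Pf-f)$ everywhere. Writing $f_i=f(X_i)$ and using stationarity,

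$$\mathbb Ef_0=\mathbb E\Big[f_0^2+\frac N2(f_1-f_0)^2\Big].\tag{3}$$

Consider an excursion, on which $f_0=f_G=1$. Put $m=\min_{i\le G}f_i$, $g_i=f_i-m$, and $s=\sqrt{2N+1}$. Then $f_i^2\ge m^2+g_i^2$, and

$$\frac{g_i^2+g_{i+1}^2}2+\frac N2(g_{i+1}-g_i)^2=\frac{(g_i+g_{i+1})^2+s^2(g_i-g_{i+1})^2}4\ge\frac s2\,|g_i^2-g_{i+1}^2|.$$

The sequence $g_i^2$ travels from $(1-m)^2$ to $0$ and back. The excursion sum of the integrand in (3) is therefore at least

$$Gm^2+s(1-m)^2\ge\frac{Gs}{G+s}\ge\frac{\min(G,W)}{1+W/s}.$$

Equations (1)–(3) give the claim. □

### A.3 Proof of Theorem 1(ii)

**The interpolating function.** Let $Z,Z'$ be independent standard normal variables. For $u\in[0,1]$, define $z\in[0,\infty]$ by $u=\Pr(|Z|\ge z)$. For $0<\omega<\pi/2$, put

$$\phi_\omega(u)=\Pr\big(|Z|\ge z,\ |Z'|\le|Z|\tan\omega\big)=\frac2\pi\int_0^\omega e^{-z^2/(2\cos^2\theta)}\,d\theta.$$

The second form follows from polar coordinates. With primes denoting derivatives in $u$, the first form gives $\phi_\omega'(u)=\Pr(|Z'|\le z\tan\omega)$. Thus $0\le\phi_\omega(u)\le u$ and $\phi'_\omega(1)=0$. The function is jointly $C^1$ on $(0,\pi/2)\times[0,1]$, with bounded first derivatives.

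For $u\in(0,1]$, define

$$a(u)=\partial_\omega\phi_\omega(u)=\frac2\pi e^{-(1+\tan^2\omega)z^2/2},\qquad b(u)=-\phi''_\omega(u)=\tan\omega\;e^{(1-\tan^2\omega)z^2/2},$$

and set $a(0)=0$. Both functions are positive and continuous on $(0,1]$, and $a$ is increasing. Since $\mathbb Ee^{-Z^2\tan^2\omega/2}=\cos\omega$,

$$\int_0^1\sqrt{2ab}\,du=\sqrt{\frac{4\tan\omega}\pi}\,\cos\omega=\sqrt{\frac{2\sin2\omega}\pi}.\tag{4}$$

Let $I(v,v')$ be the interval with endpoints $v$ and $v'$. Define

$$D(v,v')=\phi_\omega(v)+\phi'_\omega(v)(v'-v)-\phi_\omega(v')=\int_{I(v,v')}b(r)\,|v'-r|\,dr\ \ge0.$$

**Lemma 1** (Cost of an excursion). *Put $\Lambda=L\sin2\omega$. Let $m_L(\omega)$ be the infimum of*

$$\frac W{\min(G,W)}\sum_{i<G}\big[a(v_i)+\Lambda D(v_i,v_{i+1})\big]\tag{5}$$

*over all $G\ge1$ and all sequences in $[0,1]$ with $v_0=v_G=1$. For each fixed $\omega$,*

$$\liminf_{L\to\infty}m_L(\omega)/\sqrt L\ge\sqrt{8/\pi}\,\sin2\omega.$$

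*Proof.* Fix $\delta\in(0,1/2)$. Choose $\eta\in(0,\delta)$ so that $a$ and $b$ each vary by a factor of at most $1+\delta$ on every subinterval of $[\delta,1]$ of length at most $\eta$. Write $I_i=I(v_i,v_{i+1})$.

If every $v_i$ exceeds $\delta$, then (5) is at least $Wa(\delta)$. If some $I_i\cap[\delta,1]$ is longer than $\eta$, then (5) is at least $\frac12\Lambda\eta^2\min_{[\delta,1]}b$. Both bounds grow linearly in $L$.

In the remaining case, the sequence descends to $\delta$ or below and returns to $1$. Almost every point of $(2\delta,1)$ then lies in at least two intervals $I_i$. Each interval containing such a point lies in $[\delta,1]$ and has length at most $\eta$. For these intervals, the arithmetic–geometric mean inequality gives

$$a(v_i)+\Lambda D(v_i,v_{i+1})\ge a(v_i)+\frac\Lambda2|I_i|^2\min_{I_i}b\ge\frac{\sqrt\Lambda}{1+\delta}\int_{I_i}\sqrt{2ab}.$$

Hence (5) is at least $\frac{2\sqrt\Lambda}{1+\delta}\int_{2\delta}^1\sqrt{2ab}$. Let $L\to\infty$, then $\delta\to0$, and apply (4). □

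**The interpolation.** Let $u_t(x)=\Pr_x(\tau\le R_t)$, where $R_t$ is an independent Poisson variable of mean $t$. Then $u_t=1$ on $F$ and $\partial_tu_t=Pu_t-u_t$ off $F$. Define

$$\Psi(\omega)=\mathbb E\,\phi_\omega\big(u_{L\sin^2\omega}(X_0)\big).$$

Since $u_t$ increases with $t$ and $H_Y$ is concave,

$$0\le\Psi(\omega)\le\mathbb Eu_L(X_0)=\mathbb EH_Y(R_L)\le H_Y(L).\tag{6}$$

Put $v_i=u_{L\sin^2\omega}(X_i)$. Differentiating under the expectation gives

$$\Psi'(\omega)=\mathbb E\big[a(v_0)+\Lambda\phi'_\omega(v_0)(v_1-v_0)\big]=\mathbb E\big[a(v_0)+\Lambda D(v_0,v_1)\big].$$

The first equality is valid on $F$ as well, because $\phi'_\omega(1)=0$. The second uses $\mathbb E\phi_\omega(v_0)=\mathbb E\phi_\omega(v_1)$.

By (1) and (2), $\Psi'(\omega)\ge m_L(\omega)H_X(L)/W$. The function $m_L$ is nonnegative, and it is measurable as an infimum of continuous functions. Integrating and using (6),

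$$H_Y(L)\ge\frac{H_X(L)}W\int_0^{\pi/2}m_L(\omega)\,d\omega.$$

The integral depends only on $L$. By Lemma 1, Fatou's lemma, and $\int_0^{\pi/2}\sin2\omega\,d\omega=1$, it is at least $(1-o(1))\sqrt{8L/\pi}$. □

### A.4 Proof of Theorem 2

The lower bound follows from Proposition 3 by letting $d\to\infty$. It remains to construct the policy.

**Adding the age.** Let $k_t$ be the time since the last accepting visit, capped at $W$ and equal to $W$ before the first visit. The window starting at $t$ meets $F$ exactly when $k_{t+L}\le L$. Thus $J_L$ is the Abel-averaged reward $\mathbf 1\{k\le L\}$ in a finite MDP on pairs $(x,k)$, where $k=0$ exactly when $x\in F$.

A finite MDP has a deterministic stationary policy that is average-optimal from every state and computable by linear programming. Its gain is the limit of the normalized optimal discounted values (Puterman, 1994, Chapters 9–10). Call this policy $\sigma^*$.

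The initial age affects at most $L$ rewards, so the optimal gain is a function $v(x)$ of $x$ alone. We have $J_L^*=\mathbb E_{\mu_0}v$. Gains are harmonic, so for every pair $(x,k)$,

$$v(x)=\sum_yP\big(y\mid x,\sigma^*(x,k)\big)v(y).\tag{7}$$

**Removing the age.** Let $\nu$ be an invariant law of the $\sigma^*$-chain that is positive on all recurrent pairs. Let $\mu$ be its marginal on $S$. At $x$, the policy $\rho$ draws $k$ and plays $\sigma^*(x,k)$. It draws from $\nu(\cdot\mid x)$ if $\mu(x)>0$, and uniformly from the admissible ages otherwise. All of this is computable in polynomial time.

Let $X$ be the $S$-coordinate of the stationary $\sigma^*$-chain with law $\nu$. Its Markovization is the $\rho$-chain with law $\mu$. From any state, $\rho$ can follow a path of $\sigma^*$ until that path first enters the support of $\mu$. The recurrent classes of $\rho$ therefore partition this support.

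Fix such a class $C$. By (7), $v$ is harmonic for $\rho$, so it has a constant value $v_C$ on $C$. The event $\{X_0\in C\}$ is almost surely shift-invariant, because $X$ and the $\rho$-chain have the same pair law. Conditioned on this event, $X$ is stationary and its Markovization is the $\rho$-chain on $C$. It also has $H_X(L)=v_C$, since mean reward equals mean gain under an invariant law.

Hence $\rho$ has value at least $v_C/\overline\kappa_L$ on $C$. Stopping the bounded martingale $v(x_t)$ on entry to a recurrent class gives $J_L(\rho)\ge\mathbb E_{\mu_0}v/\overline\kappa_L$. □

### A.5 Proof of Proposition 1

Disintegrate the normalized discounted state–action occupancy of $\sigma$ as $\mu(dx)\rho(da\mid x)$. Then $\mu=(1-\gamma)\mu_0+\gamma\mu P^\rho$. This equation has a unique solution, so $\rho$ has the same occupancy.

Run $\sigma$, restarting from $\mu_0$ with an empty history with probability $1-\gamma$ after each step. Let $X$ be the stationary version of the state process, and construct $Y$ from $\rho$ in the same way. The process $Y$ is Markov, and both processes have pair law

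$$\mu(dx)\big[\gamma P^\rho(x,dy)+(1-\gamma)\mu_0(dy)\big].$$

So $Y$ is the Markovization of $X$. The time since the last restart equals $t$ with probability $(1-\gamma)\gamma^t$. Independently, the next $L$ steps contain a restart with probability at most $L(1-\gamma)$. Thus $H_X(L)$ and $H_Y(L)$ are within $L(1-\gamma)$ of $J_L^\gamma(\sigma)$ and $J_L^\gamma(\rho)$, respectively. Apply Definition 2 and $\overline\kappa_L\ge1$. □

## B ANALYSIS OF THE EXTREMAL INSTANCES

**Lemma 2** (Truncated return time on a path). *Consider an irreducible chain on $\{0,\dots,n'\}$ that moves to a neighbor at every step. Let $G_0$ be its return time to $0$, and let $c_j$ be the expected number of upcrossings of edge $j$ in an excursion from $0$. Then*

$$\mathbb E_0\min(G_0,W)\le4\sum_jc_jw_j.$$

*Proof.* Put $c_j=0$ outside $\{1,\dots,n'\}$. The expected number of visits to $x$ per excursion is $\nu(x)=c_x+c_{x+1}$. This is a reversible measure with $\nu(0)=1$. Let $Q$ be the kernel restricted to $\{1,\dots,n'\}$, which is self-adjoint in $\ell^2(\nu)$. By (1) and $N\ge L$,

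$$\mathbb E_0\min(G_0,W)\le\nu(0)+\langle\mathbf 1,(I-Q^N)\mathbf 1\rangle_\nu.$$

Let $T_r$ be the Chebyshev polynomials. The identity $\cos^N\theta=\mathbb E\cos(S_N\theta)$ gives $Q^N=\mathbb E\,T_{2M}(Q)$.

If $x>m$, then $Q^i\mathbf 1(x)=1$ for all $i\le m$, and hence $T_m(Q)\mathbf 1(x)=T_m(1)=1$. Since $1-T_{2m}=2(1-T_m^2)$,

$$\langle\mathbf 1,(I-T_{2m}(Q))\mathbf 1\rangle_\nu=2\big(\|\mathbf 1\|_\nu^2-\|T_m(Q)\mathbf 1\|_\nu^2\big)\le2\sum_{x=1}^m\nu(x).$$

After adding $\nu(0)$, the right side is at most $4\sum_{j\le m+1}c_j$. Average over $m=M$. □

**Proof of Proposition 3.** It suffices to treat the invariant law of a recurrent class containing $0$, since other classes score zero. Deleting the holding periods leaves a chain as in Lemma 2. Put $A=4\sum_jc_jw_j$.

An excursion crosses edge $j$ an expected $2c_j$ times. It therefore has $A/(2dW)$ diversions on average, with expected total duration $dA$. Its full length $G$ satisfies

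$$\min(G,W)\le\min(G_0,W)+W\cdot\#\{\text{diversions}\}.$$

By (1), Kac's formula, and Lemma 2, the score is

$$\frac{\mathbb E\min(G,W)}{\mathbb EG}\le\frac{A+A/(2d)}{dA}=\frac1d+\frac1{2d^2}.$$

The discounted state distribution of $\rho$ converges to an invariant law as $\gamma\uparrow1$, so this also bounds $J_L(\rho)$.

For the sweep, every excursion has $G\ge2n\ge W$ and crosses each edge twice. For even $N$, we have $\mathbb E|S_N|=N\binom N{N/2}2^{-N}\le\sqrt{2N/\pi}$. Therefore

$$4\sum_jw_j\le4+2\,\mathbb E|S_N|\le W/\underline\kappa_L.$$

Thus $\mathbb EG\le W+1+dW/\underline\kappa_L$, and the sweep scores $W/\mathbb EG$. □

## C PROOF OF THE HARDNESS THEOREM

### C.1 Games with Weakly Correlated Questions

A *projection game* consists of a distribution on question pairs $(U,V)$, finite answer sets $\Sigma,\Sigma'$, and maps $\psi_{uv}:\Sigma\to\Sigma'$. Its value is the maximum of $\Pr(\psi_{UV}(\ell(U))=\ell'(V))$ over labelings $\ell,\ell'$. We use two published results.

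- **PCP theorem** (Arora et al., 1998). For some $c>0$ and fixed answer sets, it is NP-hard to distinguish value $1$ from value at most $1-c$.
- **Parallel repetition** (Raz, 1998). For fixed answer sets and $c'>0$, there is $\xi<1$ such that the $k$-fold product of any game of value at most $1-c'$ has value at most $\xi^k$.

**Lemma 3.** *For every rational $\eta\in(0,1)$, there are fixed answer sets for which it is NP-hard to distinguish value $1$ from value at most $\eta$, among games satisfying*

$$\operatorname{Var}\mathbb E[g(U)\mid V]\le\eta\operatorname{Var}g(U)\quad\text{for all }g.\tag{8}$$

*Proof.* Start from the PCP theorem. With probability $1-\eta$, replace $V$ by a dummy question whose maps all take one fixed value. The gap becomes $1$ versus $1-c\eta$. Conditional expectation now has norm at most $\sqrt\eta$ on mean-zero functions. It preserves constants and mean-zero functions, so its tensor powers have the same bound. Repeat the game a constant number of times to reduce the second value to $\eta$. □

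### C.2 A Register That Needs a Satisfying Labeling

Suppose $U$ has its law in the game, and an answer $i\in\Sigma$ and a bit $m$ are chosen in any way. To *write* $m$, use fresh randomness to draw $V$ given $U$ and a uniform function $h:\Sigma'\to\{0,1\}$. Output

$$z=\big(V,\ h,\ m\oplus h(\psi_{UV}(i))\big).$$

Let $\zeta$ be the law of $(V,h,\text{an independent fair bit})$.

**Lemma 4.** *Suppose the game has value at most $\eta$ and satisfies (8). Let $E$ be an event such that $(\mathbf 1_E,U,i,m)$ is independent of the fresh randomness. Then*

$$\sum_{z'}\big|\Pr(E,\ z=z')-\Pr(E)\zeta(z')\big|\le2\sqrt\eta.$$

*Proof.* Put $j=\psi_{UV}(i)$ and $r(v)=\max_{j'}\Pr(j=j'\mid V=v)$. One player can answer with the conditional law of $i$ given $U$, and the other with the most likely $j$ given $V$. They win with probability $\mathbb Er(V)$, so $\mathbb Er(V)\le\eta$.

Fix $v$ and put $y(j',m')=\Pr(E,\,j=j',\,m=m'\mid V=v)$. Given also $h$, the probability of $E$ together with last coordinate $\beta$ is

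$$\sum_{j'}y\big(j',\beta\oplus h(j')\big).$$

As a function of $h$, this is a sum of independent terms. Its mean is $\frac12\Pr(E\mid V=v)$, and its variance is

$$\frac14\sum_{j'}\big(y(j',0)-y(j',1)\big)^2\le\frac{r(v)}4.$$

Summing over $\beta$ and averaging over $h$ and $V$, replacing it by its mean costs at most $\mathbb E\sqrt{r(V)}\le\sqrt\eta$. Finally, (8) with $g(U)=\Pr(E\mid U)$ gives $\mathbb E|\Pr(E\mid V)-\Pr(E)|\le\sqrt\eta$. □

### C.3 Proof of Theorem 3

**Constants.** By Proposition 3, we can choose $d$ and $p_1>\kappa p_0$ such that $p_0>1/d+1/(2d^2)$ and the sweep in $\mathcal M=\mathcal M_{L,d}$ has $J_L>p_1$. Let $S$ be the state set of $\mathcal M$.

The pairs $(\mu,\rho)$ of a distribution and a stationary policy form a compact set. By continuity and Proposition 3, there is $\theta>0$ such that

$$\|\mu P^\rho-\mu\|_1\le\theta\quad\Longrightarrow\quad\sum_x\mu(x)q_L^\rho(x)\le p_0-\theta.\tag{9}$$

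Choose $\eta$ so that $\varepsilon=2\sqrt\eta$ satisfies $L|S|^{L+1}\varepsilon\le\theta/2$. Choose $\gamma_0\ge1-\theta/4$ so that the sweep has $J_L^\gamma\ge p_1$ for all $\gamma\ge\gamma_0$. These constants depend only on $L$ and $\kappa$.

**Reduction.** Given a game from Lemma 3, build an MDP with states $(x,z,u)$, accepting when $x$ is accepting. An action consists of an action of $\mathcal M$, an answer $i$, and a bit $m$. A transition does three things independently:

1. It moves $x$ as in $\mathcal M$.
2. It replaces $z$ by writing $m$ with question $u$ and answer $i$.
3. It replaces $u$ by a fresh copy of $U$.

Initially $x=0$, and $z\sim\zeta$ and $u\sim U$ are independent. The answer sets are fixed, so the construction has polynomial size.

**Completeness.** Suppose $\ell,\ell'$ win with probability one. In a state with $z=(v,h,\beta)$, read $\beta\oplus h(\ell'(v))$ as the sweep's direction. Act as the sweep does, and write its updated direction with answer $\ell(u)$. Each bit written is read correctly at the next step. The initial bit is irrelevant, because the direction at $0$ is forced. This deterministic stationary policy reproduces the sweep and has $J_L^\gamma\ge p_1$.

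**Soundness.** Suppose the value is at most $\eta$, and fix a stationary policy of the new MDP. Averaging its choice of $\mathcal M$-action over independent $z\sim\zeta$ and $u\sim U$ defines a stationary policy $\rho$ of $\mathcal M$.

Let $E\subseteq\{x_t=x\}$ be determined by $x_0,\dots,x_t$. For $t\ge1$, Lemma 4 applies to $E$ and $z_t$. For $t=0$, its conclusion holds with zero error. Since $u_t$ is fresh,

$$\big|\Pr(E,\ x_{t+1}=x')-\Pr(E)P^\rho(x,x')\big|\le\varepsilon.\tag{10}$$

Let $\mu=(1-\gamma)\sum_t\gamma^t\operatorname{Law}(x_t)$ with $\gamma\ge\gamma_0$. Taking $E=\{x_t=x\}$ in (10) gives

$$\|\mu P^\rho-\mu\|_1\le|S|^2\varepsilon+2(1-\gamma)\le\theta.$$

Applying (10) $L$ times, the probability that $(x_t,\dots,x_{t+L})=(y_0,\dots,y_L)$ is within $L\varepsilon$ of $\Pr(x_t=y_0)\prod_{k<L}P^\rho(y_k,y_{k+1})$. Sum over the sequences that meet $F$, average over $t$, and use (9):

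$$J_L^\gamma\le\sum_x\mu(x)q_L^\rho(x)+L|S|^{L+1}\varepsilon\le p_0.\qquad\square$$

## D PROOF OF THE ONE-BIT GUARANTEE

Put $\lambda=1-1/W$, and fix a finite-memory policy in the augmented MDP. Let $p_i$ be the expected long-run frequency of steps at which the last acceptance was exactly $i$ steps earlier. Let $r_i$ be the frequency of those steps at which also $e_t=1$. Then

$$p_{i+1}\le p_i,\qquad r_i\le p_i,\qquad r_{i+1}\le\lambda r_i,\qquad J_L=\sum_{i<W}p_i.$$

The average reward is $\sum_ir_i$. The sum may be exchanged with the time average because its $i$th term is at most $\lambda^i$ at every time.

The policy $\sigma^*$ of Appendix A.4 ignores the bit, so it has $r_i=\lambda^ip_i$. Chebyshev's sum inequality shows that its average reward is at least

$$\sum_{i<W}\lambda^ip_i\ge\frac1W\sum_{i<W}\lambda^i\sum_{i<W}p_i=(1-\lambda^W)J_L^*.$$

An average-optimal policy earns at least this much. It also satisfies $\sum_{i\ge W}r_i\le\lambda^W\sum_ir_i$. Hence

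$$J_L\ge\sum_{i<W}r_i\ge(1-\lambda^W)^2J_L^*\ge(1-1/e)^2J_L^*.\qquad\square$$
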